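# A note on a direct proof of the characterization of minimal d-separation trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Guo and Jing showed that the minimal d-separation trees of a directed acyclic graph are the minimal separation trees of its moral graph, and that these are the clique trees of the minimal triangulations of the moral graph. We give a short proof of this theorem from the definitions alone. The earlier proofs rely on the theorem that every triangulated graph has a clique tree. We replace it by splitting a single node and by one induction along the given tree. The existence of clique trees then follows as a consequence.

*Keywords:* Bayesian network; Clique tree; Minimal d-separation tree; Minimal triangulation; Separation tree

## 1. Introduction

The conditional independencies of a Bayesian network are encoded by d-separation in a directed acyclic graph (DAG). Constraint-based learning recovers the structure by searching for sets that d-separate pairs of variables. Xie, Geng and Zhao [11] confined this search to the nodes of a d-separation tree, which makes trees with small nodes desirable. Liu, Guo and Jing [9, Theorem 2] identified the trees that cannot be refined: they are the clique trees of the minimal triangulations of the moral graph.

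The proof in [9] passes through two three-way equivalences, one for arbitrary trees and one for reduced trees. It draws on the moralization criterion, on graph decompositions and on a theorem of [11]. The simplest proof we know of the undirected part is that of Carmeli, Kenig and Kimelfeld [2, Section 2.6], stated for proper tree decompositions. It quotes the Helly property of subtrees and both directions of the characterization of triangulated graphs by trees [1,4]. Both proofs take a smaller triangulation and obtain a better tree from the theorem that every triangulated graph has a clique tree. That theorem carries the real difficulty, since it is essentially the case of the result in which the graph is already triangulated.

Our proof never builds a tree for the smaller triangulation. It examines each nonadjacent pair of vertices that shares a node of the given tree. If some such pair lies in only one node, that node splits in two, and the tree is not minimal. If every such pair lies in at least two nodes, an induction joins each pair by two paths on opposite sides of a tree edge, and so no smaller triangulation exists. No outside result is needed, and neither minimal separators nor the existence of simplicial vertices is used.

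Several ingredients have precedents. The two-node condition is the clique-tree form of the single-edge test for minimal triangulations of Rose, Tarjan and Lueker [10]; see also [8, Lemma 2.19]. Hendrey, Hickingbotham, Hodor and Wood [6, Lemma 8] prove that unrefinable tree decompositions satisfy it. They also give a related criterion in terms of paths [6, Theorem 9], and in proving their Theorem 21 they join two paths at a vertex outside a separator, as we do. The node split is the usual update of a clique tree after an edge deletion [7], and closing two shortest paths into a chordless cycle goes back to Dirac [3]. Lemmas 1 and 2 below are standard and are proved for completeness. What we contribute is the induction in Lemma 4, which leads directly from the two-node condition to minimality of the triangulation, and the resulting proof of the theorem.

Section 2 fixes the definitions, Section 3 contains the proof, and Section 4 concludes.

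## 2. Notation and definitions

Graphs are simple and have a finite nonempty vertex set $V$. They need not be connected. We write $H\subseteq F$ if every edge of $H$ is an edge of $F$. The definitions of the three kinds of trees agree with those of [9].

### 2.1. Undirected graphs and separation trees

A *tree on $V$* is a tree whose nodes are distinct subsets of $V$ with union $V$. It is *reduced* if no node is contained in another. Deleting a tree edge $CD$ leaves two components, the *$C$-side* and the *$D$-side*. Let $W(C,D)$ be the set of vertices that belong to some node on the $C$-side but not to $C\cap D$.

A set $S$ *separates* $A$ and $B$ in an undirected graph if $A$ and $B$ are disjoint and every path between them meets $S$.

**Definition 1.** A tree $T$ on $V$ is a *separation tree* of an undirected graph $H$ if, for every edge $CD$ of $T$, the set $C\cap D$ separates $W(C,D)$ and $W(D,C)$ in $H$.

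For reduced trees, write $T'\prec T$ if their node sets $\mathcal C'$ and $\mathcal C$ differ and every node of $T'$ is contained in a node of $T$. In [9] the containment is expressed by saying that the maximal sets among the intersections $C'\cap C$, with $C'\in\mathcal C'$ and $C\in\mathcal C$, form $\mathcal C'$. This is the same condition because $T'$ is reduced.

**Definition 2.** A reduced separation tree $T$ of $H$ is *minimal* if $H$ has no reduced separation tree $T'\prec T$.

### 2.2. Triangulated graphs and clique trees

A graph is *triangulated* if each cycle of length at least four has a chord. A *triangulation* of $H$ is a triangulated graph $F\supseteq H$ on $V$. It is *minimal* if it properly contains no triangulation of $H$. A *clique* is a maximal complete set of vertices.

A tree on $V$ has the *junction property* if, for each vertex $v$, the nodes containing $v$ form a subtree $T_v$. Equivalently, the intersection of two nodes is contained in every node on the path between them. A *clique tree* of a triangulated graph is a tree with the junction property whose nodes are the cliques of the graph.

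For a tree $T$ on $V$, let $F(T)$ be the graph in which two vertices are adjacent when they share a node of $T$. When a graph $H$ is given, a *fill edge* is an edge of $F(T)$ that is not an edge of $H$.

### 2.3. Directed graphs and d-separation trees

The *moral graph* $G^m$ of a DAG $G$ joins two vertices if one is a parent of the other or if they have a common child. An inner vertex $c$ of a path is a *collider* if both path edges at $c$ point to $c$. A set $S$ *blocks* the path if some inner non-collider lies in $S$, or if some collider is outside $S$ and has no descendant in $S$. The set $S$ *d-separates* $A$ and $B$ if they are disjoint and $S$ blocks every path between them.

*D-separation trees* and *minimal d-separation trees* of $G$ are defined as in Definitions 1 and 2, with d-separation in $G$ in place of separation in $H$.

## 3. Characterization of minimal d-separation trees

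The first two lemmas unpack the definitions. The last two treat the two cases described in the introduction.

**Lemma 1.** *Let $T$ be a tree on $V$.*

(a) *$T$ is a d-separation tree of a DAG $G$ if and only if it is a separation tree of $G^m$.*

(b) *$T$ is a separation tree of a graph $H$ if and only if it has the junction property and $H\subseteq F(T)$.*

**Proof.** The sets $W(C,D)$ and $W(D,C)$ are disjoint exactly when each vertex occurring on both sides of $CD$ lies in $C\cap D$. This holds for all tree edges exactly when $T$ has the junction property, so we may assume that property in both parts. Then
$$A=W(C,D),\qquad S=C\cap D,\qquad B=W(D,C)$$
partition $V$. Hence $S$ separates $A$ and $B$ in a graph exactly when no edge joins $A$ to $B$.

(a) An edge of $G^m$ between $a\in A$ and $b\in B$ comes from an arrow between them or from a path $a\to c\leftarrow b$. In the second case, either $c\in S$ and the path is unblocked, or one of its arrows joins $A$ to $B$. Thus there is always an unblocked path from $A$ to $B$.

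Conversely, an unblocked path from $A$ to $B$ has a subpath from $A$ to $B$ whose inner vertices all lie in $S$. These must be colliders, and colliders cannot be consecutive. The subpath is therefore a single arrow or has the form $a\to c\leftarrow b$, so its ends are adjacent in $G^m$.

(b) We have $u\in W(C,D)$ exactly when $T_u$ lies wholly on the $C$-side. So $T$ is a separation tree exactly when there is no edge $uv$ of $H$ with $T_u$ and $T_v$ on opposite sides of a tree edge. This says that $T_u$ meets $T_v$ for every edge $uv$ of $H$, that is, $H\subseteq F(T)$. □

**Lemma 2.** *If $T$ is reduced and has the junction property, then $F(T)$ is triangulated and $T$ is a clique tree of it.*

**Proof.** Root $T$, and let $t(v)$ be the node of $T_v$ nearest the root. Given a nonempty set $X\subseteq V$, choose $v\in X$ with $t(v)$ farthest from the root. If $w\in X$ shares a node $C$ with $v$, then $t(v)$ lies on the path from $C$ up to $t(w)$, so $w\in t(v)$. Thus $t(v)$ contains $v$ and all its $F(T)$-neighbours in $X$.

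If $X$ is the vertex set of a cycle of length at least four, the two neighbours of $v$ on the cycle are therefore joined by a chord. If $X$ is a clique, then $X\subseteq t(v)$, and equality holds because $t(v)$ is complete. So every clique is a node. Each node is contained in a clique, and equals it because $T$ is reduced. □

**Lemma 3.** *Let $T$ be a reduced separation tree of $H$, and suppose that a fill edge $uv$ lies in only one node $C$. Then $H$ has a reduced separation tree $T'\prec T$ with $F(T')=F(T)-uv$.*

**Proof.** Replace $C$ by two adjacent nodes $C\setminus\{u\}$ and $C\setminus\{v\}$. Neither is an old node, since $T$ is reduced. Attach the former neighbours of $C$ that contain $u$ to $C\setminus\{v\}$, and all the others to $C\setminus\{u\}$. No neighbour contains both $u$ and $v$, so each is attached to a node containing its intersection with $C$. The junction property is therefore preserved. The only pair that ceases to share a node is $uv$.

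If a node is now contained in another, it is contained in its neighbour on the path to that node. Contract it into this neighbour, which changes neither the junction property nor the pairs sharing a node. Repeating this gives a reduced tree $T'$ with $F(T')=F(T)-uv\supseteq H$. It is a separation tree by Lemma 1(b). Its nodes are subsets of nodes of $T$ and do not include $C$, so $T'\prec T$. □

**Lemma 4.** *Let $T$ be a reduced separation tree of $H$ in which every fill edge lies in at least two nodes. Then $F(T)$ is a minimal triangulation of $H$.*

**Proof.** By Lemmas 1(b) and 2, $F(T)$ is a triangulation of $H$. We first prove the following claim.

> If $C$ and $D$ are adjacent nodes, then any distinct $u,v\in C\cap D$ are joined in $H$ by a path whose inner vertices, if any, lie in $W(C,D)$.

We use induction on the number of nodes on the $C$-side. As $T$ is reduced, there is a vertex $x\in C\setminus D$, and $x\in W(C,D)$. It suffices to join $x$ to each of $u$ and $v$ by a path with inner vertices in $W(C,D)$. By symmetry we consider only $u$.

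If $xu$ is an edge of $H$, use that edge. Otherwise $xu$ is a fill edge, so it lies in a node other than $C$, and hence in a neighbour $B$ of $C$. Since $x\notin D$, we have $B\ne D$. The $B$-side of $BC$ is thus a proper part of the $C$-side of $CD$. Induction gives a path from $x$ to $u$ with inner vertices in $W(B,C)$. These vertices are not in $C$, so they belong to $W(C,D)$. This proves the claim.

Now let $H\subseteq F'\subsetneq F(T)$, and let $uv$ be an edge of $F(T)$ missing from $F'$. It is a fill edge, so it lies in two nodes, and hence in two adjacent nodes $C$ and $D$. By the claim, we can choose in $F'$ a shortest $u$–$v$ path with inner vertices in $W(C,D)$, and a shortest one with inner vertices in $W(D,C)$. Each is chordless and has an inner vertex. The sets $W(C,D)$ and $W(D,C)$ are disjoint, and no node meets both, so no edge of $F'$ joins them. The two paths therefore form a chordless cycle of length at least four, and $F'$ is not triangulated. □

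The equivalence of (1)–(3) below is Theorem 2 of [9].

**Theorem 1.** *Let $G$ be a DAG on $V$, let $H=G^m$, and let $T$ be a tree on $V$. The following are equivalent:*

(1) *$T$ is a minimal d-separation tree of $G$;*

(2) *$T$ is a minimal separation tree of $H$;*

(3) *$T$ is a clique tree of a minimal triangulation of $H$;*

(4) *$T$ is a reduced separation tree of $H$ in which every fill edge lies in at least two nodes.*

*Statements (2)–(4) are equivalent for every undirected graph $H$ on $V$.*

**Proof.** (1) ⇔ (2): By Lemma 1(a), both statements assert minimality in the same family of trees.

(2) ⇒ (4): This follows from Lemma 3.

(4) ⇒ (3): By Lemma 2, $T$ is a clique tree of $F(T)$. By Lemma 4, $F(T)$ is a minimal triangulation of $H$.

(3) ⇒ (2): Let $T$ be a clique tree of a minimal triangulation $F$. Then $T$ is reduced and $F(T)=F$, so $T$ is a separation tree of $H$ by Lemma 1(b). Suppose that $T'\prec T$ is a reduced separation tree of $H$. Then $H\subseteq F(T')\subseteq F$, and $F(T')$ is triangulated by Lemma 2. Hence $F(T')=F$. By Lemma 2 again, the nodes of $T'$ are the cliques of $F$, which are the nodes of $T$. This contradicts $T'\prec T$. □

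**Example 1.** Following the running example of [9], let $G$ have the arrows
$$1\to2,\quad 1\to3,\quad 1\to5,\quad 2\to4,\quad 3\to4,\quad 5\to6,\quad 4\to7,\quad 6\to7.$$
Moralization adds the edges $23$ and $46$. Writing nodes as strings, the path
$$1234\;-\;1345\;-\;456\;-\;467$$
is a reduced d-separation tree. Its fill edge $35$ lies only in $1345$. Lemma 3 splits this node into $134$ and $145$ and contracts $134$ into $1234$, giving
$$1234\;-\;145\;-\;456\;-\;467.$$
The remaining fill edges, $14$ and $45$, each lie in two nodes, so this tree is minimal.

The proof is also a construction. Start from any reduced separation tree of $H$, for instance the single node $V$, and apply Lemma 3 as long as possible. Each step removes one fill edge, so the process ends at a tree satisfying (4). If $H$ is triangulated, it is its own unique minimal triangulation, and the final tree is a clique tree of $H$. This recovers the existence theorem of [1,4] on which the earlier proofs depend. Removing fill edges one at a time is a known way to reach a minimal triangulation, and we claim no gain in running time; efficient algorithms are surveyed in [5].

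## 4. Conclusions

We have proved the characterization of minimal d-separation trees without quoting any result on d-separation or on triangulated graphs. The argument turns on one question about a reduced tree: whether some fill edge lies in only one node. If so, splitting that node improves the tree. If not, paths on the two sides of a tree edge exclude every smaller triangulation.
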